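# Error Bounds for Gap Functions of Set-valued Vector Variational Inequalities under Strong Quasimonotonicity and Pseudomonotonicity

Claude

*Autonomous unpublished manuscript*

**Abstract** Global error bounds are studied for the gap functions of strong and weak vector variational inequalities (SVVI and WVVI). The finitely many components have convex weak\* compact values and are upper semicontinuous along segments. If each component is strongly pseudomonotone, it is shown that, in an arbitrary Banach space, solutions exist and the square root of the gap function has a global error bound. No relation between different components is required. The result extends, with the corresponding exponent, to pseudomonotonicity of every order in $(1,3)$, and it fails in $c_0$ for every order at least $3$. In reflexive spaces, a vector condition of strong quasimonotonicity is sufficient. If, in addition, the values are norm compact and the data are continuous along segments, a weak form of this condition is necessary and sufficient for the bound to hold with one constant on all closed convex subsets of the feasible set.

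**Keywords** Vector variational inequalities · Set-valued mappings · Gap functions · Error bounds · Generalized monotonicity · Weak compactness

## 1 Introduction

Vector variational inequalities go back to Giannessi [1]. A gap function turns such an inequality into a scalar minimization problem, and an error bound estimates the distance to the solution set by the value of that function. For set-valued mappings, gap functions were constructed by Yang and Yao [2] and, through scalarization, by Konnov [3]. Error bounds for them were obtained by Li and Mastroeni [4].

Throughout, $X$ is a real Banach space and $K\subseteq X$ is nonempty, closed and convex. The mappings $T_j:K\to2^{X^*}$, $j=1,\dots,n$, have nonempty, convex and weak\* compact values. Put
$$T(x)=\prod_{j=1}^nT_j(x),\qquad G_0(x)=\bigcup_{j=1}^nT_j(x),\qquad T_0(x)=\operatorname{conv}G_0(x),$$
and $\langle t,w\rangle=(\langle t_1,w\rangle,\dots,\langle t_n,w\rangle)$ for $t\in T(x)$. Two problems are considered.

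*Strong Vector Variational Inequality* (SVVI): find $x\in K$ and $t\in T(x)$ such that
$$\langle t,y-x\rangle\notin-\operatorname{int}\mathbb R^n_+,\quad\forall y\in K.$$

*Weak Vector Variational Inequality* (WVVI): find $x\in K$ such that
$$\forall y\in K,\ \exists t\in T(x):\quad\langle t,y-x\rangle\notin-\operatorname{int}\mathbb R^n_+.$$

They have the same solution set [3], denoted by $S$. We use the convention $d(x,\emptyset)=+\infty$.

The main error bound of Li and Mastroeni [4, Theorem 4.1] concerns the gap function $\varphi_T$ recalled in Sect. 2. If $S\neq\emptyset$ and the union $G_0$ is strongly monotone with modulus $\alpha$, then
$$\alpha\,d(x,S)^2\le\varphi_T(x),\quad\forall x\in K.\tag{1}$$
This hypothesis compares values of different components and forces $S$ to be a single point (Lemma 2.2). It excludes even $T_j(x)=x-a_j$ on a Hilbert space, unless all the $a_j$ coincide.

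Further bounds under assumptions of strong monotonicity type, including bounds for regularized gap functions, appear in [5–7]. For multiobjective optimization in finite dimensions, Dutta, Kesarwani and Gupta [8] and Tanabe, Fukuda and Yamashita [9] obtained bounds under strong convexity. The closest of these results is [9], where the distance to the whole Pareto set is estimated by passing to a weighted sum of the objectives. That argument adapts to strongly monotone components, provided that the weighted scalar problems are solvable. It does not cover pseudomonotone components, since pseudomonotonicity is not preserved by sums. Han [10] characterized error bounds for linear objectives, and strongly pseudomonotone scalar problems in Euclidean or Hilbert spaces are treated in [11, 12].

The aim of this paper is to determine how far the hypothesis behind (1) can be weakened. For components that are upper semicontinuous along segments, we prove the following.

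- If each $T_j$ is strongly pseudomonotone, then $S\ne\emptyset$ and (1) holds, in every Banach space. The same is true with any order $\kappa\in(1,3)$ in place of $2$, and it is false in general for $\kappa\ge3$ (Corollary 4.1 and Theorem 4.3).
- If $X$ is reflexive, a single vector condition of strong quasimonotonicity is enough (Theorem 4.1).
- If $X$ is reflexive, the values are norm compact and the data are continuous along segments, then (1) holds on all closed convex subsets of $K$ if and only if it holds on all segments. Both properties are equivalent to a weak form of the quasimonotonicity condition, with the same constant (Theorem 4.2).

Semicontinuity enters the first two results only through a Minty property, which also holds under the hypotheses of [4]. Thus [4, Theorem 4.1] is recovered in full. Section 2 treats the gap functions and the monotonicity notions, Sect. 3 supplies the compactness needed in nonreflexive spaces, and Sect. 4 contains the error bounds.

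## 2 Gap Functions and Generalized Monotonicity

The gap functions studied in [4] include
$$\varphi_T(x)=\inf_{t\in T(x)}\sup_{y\in K}\min_j\langle t_j,x-y\rangle,\qquad \phi_T(x)=\inf_{t:K\to T(x)}\sup_{y\in K}\min_j\langle t_j(y),x-y\rangle,$$
$$p_{T_0}(x)=\inf_{f\in T_0(x)}\sup_{y\in K}\langle f,x-y\rangle,\qquad q_{T_0}(x)=\inf_{f:K\to T_0(x)}\sup_{y\in K}\langle f(y),x-y\rangle.$$
For $x\in K$ and $w\in X$, define
$$L(x;w)=\min_j\min_{t\in T_j(x)}\langle t,w\rangle=\min_{f\in T_0(x)}\langle f,w\rangle,\qquad U(x;w)=\min_j\max_{t\in T_j(x)}\langle t,w\rangle .$$
Then $L\le U$. Both functions are positively homogeneous and Lipschitz in $w$, because weak\* compact subsets of $X^*$ are bounded. The function $L(x;\cdot)$ is concave, and $U(x;\cdot)$ is weakly lower semicontinuous. If the sets $T_j(x)$ are norm compact, approximation by finite nets shows that $L(x;\cdot)$ is weakly continuous on bounded sets.

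The first lemma is a routine minimax argument in the spirit of [3]. It shows that the inequalities of [4, Theorem 3.4] are equalities.

**Lemma 2.1** *For every $x\in K$,*
$$\varphi_T(x)=\phi_T(x)=p_{T_0}(x)=q_{T_0}(x)=\sup_{y\in K}L(x;x-y).\tag{2}$$
*This value is nonnegative. It is zero if and only if $x$ solves WVVI, and if and only if $x$ solves SVVI.*

*Proof* Each of the four functions is at least the supremum in (2), which is nonnegative since $y=x$ is allowed. Constant selections give $\phi_T\le\varphi_T$ and $q_{T_0}\le p_{T_0}$. Every $f\in T_0(x)$ is a convex combination of the components of some $t\in T(x)$, and then $\min_j\langle t_j,\cdot\rangle\le\langle f,\cdot\rangle$. Hence $\varphi_T\le p_{T_0}$.

The set $T_0(x)$ is convex and weak\* compact, $K$ is convex, and $\langle f,x-y\rangle$ is affine in each of $f,y$ and weak\* continuous in $f$. Under these conditions, the minimax theorem [13] allows the infimum and supremum in $p_{T_0}(x)$ to be exchanged, and the infimum is attained. This proves (2).

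By definition, $x$ solves WVVI exactly when $L(x;x-y)\le0$ for all $y\in K$. In that case, an element $t\in T(x)$ associated with a minimizing $f$ shows that $x$ solves SVVI. Every solution of SVVI clearly solves WVVI. □

**Definition 2.1** Let $\kappa>1$ and $\alpha>0$.

(i) A mapping $E:K\to2^{X^*}$ is *pseudomonotone of order $\kappa$ with modulus $\alpha$* if, for all $x,y\in K$, $s\in E(y)$ and $t\in E(x)$,
$$\langle s,x-y\rangle\ge0\ \Longrightarrow\ \langle t,x-y\rangle\ge\alpha\|x-y\|^\kappa.$$

(ii) $T$ is *quasimonotone of order $\kappa$ with modulus $\alpha$* if, for all $x,y\in K$,
$$U(y;x-y)>0\ \Longrightarrow\ L(x;x-y)\ge\alpha\|x-y\|^\kappa.$$

(iii) $T$ is *weakly quasimonotone of order $\kappa$ with modulus $\alpha$* if, for all $x,y\in K$,
$$L(y;x-y)>0\ \Longrightarrow\ L(x;x-y)\ge\alpha\|x-y\|^\kappa.$$

For $\kappa=2$, (i) is the usual strong pseudomonotonicity, which follows from strong monotonicity, and we call (ii) strong quasimonotonicity. The premise of (ii) says that $\langle s,x-y\rangle\in\operatorname{int}\mathbb R^n_+$ for some $s\in T(y)$. Conditions (ii) and (iii) are quantitative versions of generalized monotonicity conditions used in existence theory; see [14].

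**Remark 2.1** If every $T_j$ satisfies (i), then $T$ satisfies (ii), and (ii) implies (iii). For single-valued components, (ii) and (iii) coincide. Condition (ii) does not force every component to satisfy (i). For example, let $K=[-1,1]$, $T_1(x)=|x|$ and $T_2(x)=x$. Then (ii) holds with $\kappa=2$ and $\alpha=1$, while $T_1$ violates (i) at $y=-1$, $x=0$.

**Definition 2.2** $T$ is *radially semicontinuous* (respectively, *radially continuous*) if, for all $x,y\in K$, the function
$$\tau\mapsto L(y+\tau(x-y);x-y)$$
is lower semicontinuous (respectively, continuous) on $[0,1]$. $T$ has the *Minty property* if, for each $y\in K\setminus S$, there is $z\in K$ with $L(z;y-z)>0$.

Radial semicontinuity holds if each $T_j$ is upper semicontinuous from segments of $K$ to the weak\* topology, since the sets $\{t:\langle t,w\rangle>c\}$ are weak\* open. Radial continuity holds, for instance, for single-valued hemicontinuous components.

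**Lemma 2.2** *$T$ has the Minty property in each of the following cases:*

(i) *$T$ is radially semicontinuous.*

(ii) *$G_0$ is strongly monotone and $S\neq\emptyset$. In this case $S$ is a singleton.*

*Proof* (i) Let $y\in K\setminus S$. Choose $v\in K$ with $L(y;y-v)>0$. For $\tau<1$ close to $1$, the point $z=v+\tau(y-v)$ satisfies $L(z;y-z)=(1-\tau)L(z;y-v)>0$.

(ii) Let $x^*\in S$, $y\in K\setminus\{x^*\}$ and $z=(x^*+y)/2$. Some $s\in G_0(x^*)$ satisfies $\langle s,y-x^*\rangle\ge0$. Strong monotonicity gives $\langle t,y-x^*\rangle>0$ for all $t\in G_0(z)\cup G_0(y)$. Hence $L(z;y-z)>0$ and $L(y;y-x^*)>0$. The first inequality gives the Minty property, and the second shows that $y\notin S$. □

## 3 Weak Compactness of the Feasible Set via Pseudomonotonicity

We call $K$ *boundedly weakly compact* if its intersection with every closed ball is weakly compact. This is automatic when $X$ is reflexive. In this section, we show that it is also forced by the existence of a pseudomonotone mapping of order less than $3$ on $K$.

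The proof uses James' sequences [15] and Ramsey stabilization in the manner of Brunel and Sucheston [16]. Testing the geometry of a Banach space by random walks goes back to Ball [17], and nontrivial Markov type was recently shown to imply superreflexivity [18]. The first lemma is motivated by the zero-drift symmetric walks on homeomorphisms of the line studied by Deroin, Kleptsyn, Navas and Parwani [19].

For a finitely supported signed measure $\nu$, let $g\nu$ be its image under a map $g$, and let $\|\nu\|_1=\sum_u|\nu(\{u\})|$.

**Lemma 3.1** *There are increasing bijections $g_k:\mathbb R\to\mathbb R$, $k\in\mathbb Z$, with $g_k(k)=k+1$ and the following property. For every integer $N\ge1$, there is a finitely supported probability measure $\nu$ on $\mathbb R$ such that, with $J=\{k\in\mathbb Z:|k|\le N^2\}$ and $m_k=\nu([k,k+1))$,*
$$\Big\|\sum_{k\in J}(2\nu-g_k\nu-g_k^{-1}\nu)\Big\|_1\le\frac{12}{N^2},\qquad\sum_{k\in J:\ m_k\ge1/(8N)}m_k\ge\frac14.\tag{3}$$

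*Proof* Let $g$ be the identity outside $(-1,2)$, with $g(0)=1$, and affine on $[-1,0]$ and on $[0,2]$. Put $g_k(u)=k+g(u-k)$. The function $g(u)+g^{-1}(u)-2u$ is affine between consecutive integers. It equals $1/2$ at $0$, equals $-1/2$ at $1$, and vanishes at the other integers. The sum of its integer translates is therefore zero:
$$\sum_{k\in\mathbb Z}\big(g_k(u)+g_k^{-1}(u)-2u\big)=0,\quad\forall u\in\mathbb R.\tag{4}$$
The maps $g_k^{\pm1}$ fix $u$ unless $|k-\lfloor u\rfloor|\le1$.

Consider the Markov chain that moves from $u$ to $g_k^{\pm1}(u)$, where the sign and the index $k$ with $|k-\lfloor u\rfloor|\le1$ are chosen uniformly among the six possibilities. Let $P$ be its transition operator on measures. The steps have length at most $1$ and, by (4), mean zero. Thus $P^i\delta_0$ is supported in $[-i,i]$ and has second moment at most $i$. Define
$$\nu=\frac1{N^2}\sum_{i=0}^{N^2-1}P^i\delta_0 .$$
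The first sum in (3) equals $6(\nu-P\nu)=6N^{-2}(\delta_0-P^{N^2}\delta_0)$, which gives the first estimate.

The second moment of $\nu$ is at most $N^2/2$, so Chebyshev's inequality yields $\sum_{k=-N}^{N-1}m_k\ge1/2$. The terms smaller than $1/(8N)$ contribute at most $1/4$ to this sum. The second estimate follows. □

The next lemma is a form of James' construction [15].

**Lemma 3.2** *Let $C\subseteq X$ be bounded, closed and convex, but not weakly compact. Then there is $\theta>0$ such that, for every $\varepsilon>0$, one can find $x_i\in C$ and $f_i\in X^*$, $i\in\mathbb N$, with $\|f_i\|\le1$ and*
$$\langle f_k,x_i\rangle=0\quad(i<k),\qquad|\langle f_k,x_i\rangle-\theta|\le\varepsilon\quad(i\ge k).$$

*Proof* The weak\* closure of $C$ in $X^{**}$ contains a point $\xi\notin X$. Fix $0<\theta<d(\xi,X)$. Suppose that the terms with index less than $i$ have been chosen, and let $Y=\operatorname{span}\{x_1,\dots,x_{i-1}\}$. By the Hahn–Banach theorem, the restriction of $\xi$ to $Y^\perp$ has norm $d(\xi,Y)>\theta$. Choose $f_i\in Y^\perp$ with $\|f_i\|\le1$ and $\xi(f_i)=\theta$. Then choose $x_i\in C$ that approximates $\xi$ within $\varepsilon$ on $f_1,\dots,f_i$. □

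**Theorem 3.1** *Let $1<\kappa<3$. If some mapping $E:K\to2^{X^*}$ with nonempty values is pseudomonotone of order $\kappa$, then $K$ is boundedly weakly compact.*

Neither continuity nor boundedness of $E$ is assumed.

*Proof* *Step 1: reduction to a bounded mapping.* Let $\alpha$ be the modulus, let $e$ be a selection of $E$, and put $c=2^{1-\kappa}\alpha$. For $x,y\in K$ and $z=(x+y)/2$, one of the numbers $\langle e(z),x-z\rangle$ and $\langle e(z),y-z\rangle$ is nonnegative. Hence
$$\max\{\langle e(x),x-y\rangle,\ \langle e(y),y-x\rangle\}\ge c\|x-y\|^\kappa.\tag{5}$$

By Baire's theorem in $K$, there are $x_0\in K$ and $\rho,M>0$ such that
$$C=\{x\in K:\|x-x_0\|\le\rho\}$$
lies in the closure of $\{x\in K:\|e(x)\|\le M\}$. Fix a free ultrafilter on $\mathbb N$. For each $x\in C$, choose $x^i\to x$ in $K$ with $\|e(x^i)\|\le M$, and let $a(x)$ be the weak\* limit of $e(x^i)$ along the ultrafilter. Passing to the limit shows that $a$ satisfies (5) on $C$. Fix $\Lambda>0$ with $|\langle a(x),y\rangle|\le\Lambda$ for all $x,y\in C$.

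For $R\ge\rho$, the set $\{x\in K:\|x-x_0\|\le R\}$ is a weakly closed subset of $x_0+(R/\rho)(C-x_0)$. It therefore suffices to prove that $C$ is weakly compact. Suppose it is not, and take $\theta$ from Lemma 3.2.

*Step 2: a finite configuration in $C$.* Fix an integer $l\ge6$ and set
$$N=2^l,\qquad Q=5l,\qquad\eta=\frac{2\Lambda}{QN^4}.$$
Note that $2^Q=N^5\ge2QN^4$. Choose $\varepsilon>0$ with $4\varepsilon<\eta$ and $\varepsilon\le\theta/(32NQ)$. Take $\nu,J,m_k$ from Lemma 3.1 and $x_i,f_i$ from Lemma 3.2.

Order $\Omega=\{1,\dots,Q\}\times\mathbb R$ lexicographically. Let $\bar\nu=Q^{-1}\sum_{r=1}^Q\delta_r\otimes\nu$, and let $F$ be its support. Let $\mathcal G$ be the finite set of maps
$$G(r,u)=(r,h_r(u)),\qquad h_r\in\{\mathrm{id}\}\cup\{g_k,g_k^{-1}:k\in J\}.$$
These maps are increasing bijections of $\Omega$, and $\mathcal G$ is closed under inversion. Put $Z=\bigcup_{G\in\mathcal G}G(F)$.

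For $I\subset\mathbb N$ with $|I|=|F|$, let $x_I=\sum_{s\in F}\bar\nu(\{s\})x_{i(s)}\in C$, where $i(\cdot)$ is the increasing bijection from $F$ onto $I$. Say that two pairs $(I,I')$ and $(I_1,I_1')$ of such sets have the same *pattern* if an increasing bijection $I\cup I'\to I_1\cup I_1'$ maps $I$ onto $I_1$ and $I'$ onto $I_1'$. There are finitely many patterns, and a pair is determined by its pattern and its union.

Ramsey's theorem states that, for every finite colouring of the subsets of a fixed finite size of an infinite set, there is an infinite subset on which the colouring is constant. Partition $[-\Lambda,\Lambda]$ into finitely many intervals of length at most $\varepsilon$, and apply the theorem once for each pattern. We obtain an infinite set $H\subseteq\mathbb N$ such that $\langle a(x_I),x_{I'}\rangle$ varies by at most $\varepsilon$ over the pairs of subsets of $H$ with any given pattern.

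Choose a strictly increasing map $\iota:Z\to H$, and put
$$y_G=x_{\iota(G(F))},\qquad y=y_{\mathrm{id}},\qquad A(G)=\langle a(y),y-y_G\rangle .$$
After applying $\iota$, the pairs $(G(F),G(F))$ and $(F,F)$ have the same pattern, and so do $(G(F),F)$ and $(F,G^{-1}(F))$. Thus $\langle a(y_G),y_G-y\rangle\le A(G^{-1})+2\varepsilon$, and (5) gives
$$c\|y-y_G\|^\kappa\le\max\{A(G),A(G^{-1})\}+2\varepsilon,\quad\forall G\in\mathcal G.\tag{6}$$

We also claim that
$$\|y-y_G\|\ge\frac{\theta m_k}{Q}-2\varepsilon\quad\text{if }h_r=g_k^{\pm1}\text{ for some }r.\tag{7}$$
We may assume $m_k>0$. Let $W$ be the set of points of $\Omega$ that are at least $(r,k+1)$ if $h_r=g_k$, and at least $(r,k)$ if $h_r=g_k^{-1}$. Since $g_k(k)=k+1$, we have $|(G\bar\nu)(W)-\bar\nu(W)|=m_k/Q$. For $i=\min\iota(W\cap Z)$, the numbers $\langle f_i,y_G\rangle$ and $\langle f_i,y\rangle$ lie within $\varepsilon$ of $\theta(G\bar\nu)(W)$ and $\theta\bar\nu(W)$, respectively. This proves (7).

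*Step 3: choice of one index in each copy of the line.* We have $A(G)=\sum_rA_r(h_r)$, where
$$A_r(h)=\frac1Q\sum_{u:\,(r,u)\in Z}(\nu-h\nu)(\{u\})\,\langle a(y),x_{\iota(r,u)}\rangle .$$
Put $b_{r,k}=A_r(g_k)+A_r(g_k^{-1})$ and $\beta=12\Lambda/(QN^2)$. By (3), $\sum_{k\in J}b_{r,k}\le\beta$ for each $r$.

Call $k\in J$ *heavy* if $m_k\ge1/(8N)$. Set $\pi_k=8m_k$ for heavy $k$, and $\pi_k=-1/(3N^2)$ otherwise. By (3) and $|J|\le3N^2$, we have $\sum_{k\in J}\pi_k\ge1$. Hence, for each $r$, there is $k(r)\in J$ with $b_{r,k(r)}\le\beta\pi_{k(r)}$. That is,
$$b_{r,k(r)}\le\begin{cases}96\Lambda m_{k(r)}/(QN^2),&\text{if }k(r)\text{ is heavy},\\-2\eta,&\text{otherwise}.\end{cases}\tag{8}$$

*Step 4: balancing.* Estimate (8) controls the sum $A(G)+A(G^{-1})$, whereas (6) involves the maximum. We therefore make the two terms almost equal.

The numbers $d_r=A_r(g_{k(r)})-A_r(g_{k(r)}^{-1})$ satisfy $|d_r|\le2\Lambda/Q$. Their $2^Q$ subset sums lie in an interval of length $2\Lambda$. So two different subsets have sums differing by at most $2\Lambda/(2^Q-1)\le4\Lambda2^{-Q}\le\eta$. Subtracting them gives a nonzero vector $\sigma\in\{-1,0,1\}^Q$ with $|\sum_r\sigma_rd_r|\le\eta$.

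Define $G$ by $h_r=g_{k(r)}^{\sigma_r}$. Then
$$A(G)+A(G^{-1})=\sum_{r:\,\sigma_r\ne0}b_{r,k(r)},\qquad|A(G)-A(G^{-1})|\le\eta .$$
By (6) and $4\varepsilon<\eta$,
$$2c\|y-y_G\|^\kappa<\sum_{r:\,\sigma_r\ne0}b_{r,k(r)}+2\eta.\tag{9}$$
If none of the indices $k(r)$ in this sum were heavy, (8) would make the right side nonpositive, which is impossible. Hence
$$m:=\max\{m_{k(r)}:\sigma_r\neq0\}\ge\frac1{8N}.$$
Now (7) and the choice of $\varepsilon$ give $\|y-y_G\|\ge\theta m/(2Q)$. Also $2\eta\le\Lambda m/N^2$, because $QN\ge32$. From (8) and (9) we obtain
$$2c\Big(\frac{\theta m}{2Q}\Big)^\kappa\le\frac{97\Lambda m}{N^2}.$$
Since $m^{\kappa-1}\ge(8N)^{1-\kappa}$, it follows that $N^{3-\kappa}\le c'Q^\kappa$, where $c'$ depends only on $c,\kappa,\theta,\Lambda$. Thus $2^{(3-\kappa)l}\le c'(5l)^\kappa$ for all $l\ge6$. This contradicts $\kappa<3$. □

## 4 Applications to Global Error Bounds for SVVI and WVVI

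We now prove the main theorem. Its proof combines the covering argument of Minty type familiar from existence theory [14] with the radial retraction used for the Leray–Schauder alternative. Related distance estimates for relaxed one-sided Lipschitz inclusions are given in [20].

**Theorem 4.1** *Let $\kappa>1$ and $\alpha>0$. Suppose that $T$ has the Minty property and that the following two conditions hold:*

(A) *Either $T$ is quasimonotone of order $\kappa$ with modulus $\alpha$, or $T$ is weakly quasimonotone of order $\kappa$ with modulus $\alpha$ and all the sets $T_j(x)$ are norm compact.*

(B) *Either $K$ is boundedly weakly compact, or at least one $T_j$ is pseudomonotone of some order in $(1,3)$.*

*Then $S\neq\emptyset$ and*
$$\alpha\,d(x,S)^\kappa\le\varphi_T(x)=\phi_T(x)=p_{T_0}(x)=q_{T_0}(x),\quad\forall x\in K.\tag{10}$$

*Proof* By (B) and Theorem 3.1, $K$ is boundedly weakly compact. Let $V=U$ in the first case of (A), and $V=L$ in the second. In both cases $V\ge L$, the function $V(z;\cdot)$ is norm continuous and weakly lower semicontinuous on bounded sets, and
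$$V(z;y-z)>0\ \Longrightarrow\ L(y;y-z)\ge\alpha\|y-z\|^\kappa>0,\quad\forall y,z\in K.\tag{11}$$

Fix $x\in K$ and $0<R<d(x,S)$. We claim that
$$\exists y\in K:\quad\|x-y\|=R,\qquad L(x;x-y)\ge\alpha R^\kappa.\tag{12}$$
The set $K_R=\{y\in K:\|y-x\|\le R\}$ is weakly compact and does not meet $S$. By the Minty property, it is covered by the relatively weakly open sets $\{y\in K_R:V(z;y-z)>0\}$, $z\in K$. Let $z_1,\dots,z_k$ give a finite subcover. For $y\in K_R$, define
$$\beta_i(y)=\max\{V(z_i;y-z_i),0\},\qquad f(y)=\frac{\sum_i\beta_i(y)z_i}{\sum_i\beta_i(y)} .$$
The map $f$ is norm continuous. By (11) and the concavity of $L(y;\cdot)$,
$$L(y;y-f(y))>0,\quad\forall y\in K_R.\tag{13}$$
In particular, $f$ has no fixed point.

Let $\Pi=\operatorname{conv}\{x,z_1,\dots,z_k\}$ and
$$\varrho(v)=x+\frac{R}{\max\{R,\|v-x\|\}}(v-x).$$
Then $\varrho\circ f$ maps the nonempty, finite-dimensional, compact convex set $\Pi\cap K_R$ continuously into itself. By Brouwer's theorem, it has a fixed point $y$. Since $f(y)\ne y$, we must have $\lambda:=\|f(y)-x\|/R>1$. Therefore
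$$\|y-x\|=R,\qquad y-f(y)=(\lambda-1)(x-y).$$
By (13), $V(y;x-y)\ge L(y;x-y)>0$. Applying (11) once more gives (12).

If $S$ were empty, (12) would hold for every $R>0$. For a fixed $t\in G_0(x)$, this would give $\alpha R^\kappa\le\|t\|R$ for all $R>0$, which is impossible. Hence $S\ne\emptyset$. If $d(x,S)>0$, let $R\uparrow d(x,S)$ in (12) and use Lemma 2.1 to obtain (10). If $d(x,S)=0$, then (10) follows from Lemma 2.1 alone. □

**Corollary 4.1** *Let $X$ be any real Banach space and $1<\kappa<3$. Suppose that each $T_j$ is pseudomonotone of order $\kappa$ with modulus $\alpha_j$, and that $T$ is radially semicontinuous or, more generally, has the Minty property. Then $S\neq\emptyset$, and (10) holds with $\alpha=\min_j\alpha_j$.*

*Proof* Condition (A) follows from Remark 2.1, and the second alternative of (B) holds. Apply Lemma 2.2(i) and Theorem 4.1. □

**Remark 4.1** Corollary 4.1 with $\kappa=2$, together with Lemma 2.2(ii), contains all four parts of [4, Theorem 4.1], where the solution sets are assumed nonempty.

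- Part (i) is (1).
- Part (ii) concerns $p_{T_0}$ for strongly monotone $T_0$, and then $G_0$ is strongly monotone too.
- Part (iii) concerns the function $p_{G_0}\ge p_{T_0}$ obtained by replacing $T_0$ with $G_0$. Its nonempty zero set must equal the singleton $S$.
- Part (iv) is the case $n=1$.

The constant cannot be improved. For $n=1$, $K=[0,+\infty)$ and $T_1(x)=\alpha x^{\kappa-1}$, equality holds in (10).

Regularized gap functions, as used in [5, 9], satisfy a corresponding bound for every value of the parameter.

**Corollary 4.2** *Suppose that the hypotheses of Theorem 4.1 hold with $\kappa=2$. For $\beta>0$, put $c_\beta=\alpha-\beta$ if $\beta\le\alpha/2$, and $c_\beta=\alpha^2/(4\beta)$ otherwise. Then*
$$c_\beta\,d(x,S)^2\le\sup_{v\in K}\{L(x;x-v)-\beta\|x-v\|^2\},\quad\forall x\in K.$$

*Proof* The right side is nonnegative, so assume $d(x,S)>0$. Take $y$ as in (12) and $v=x+\tau(y-x)$ with $0\le\tau\le1$. The expression in braces is at least $(\alpha\tau-\beta\tau^2)R^2$. Maximize over $\tau$ and let $R\uparrow d(x,S)$. □

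Monotonicity assumptions pass to subsets of $K$, so it is natural to ask when the bound holds on all closed convex subsets. For a nonempty closed convex set $C\subseteq K$, let $S(C)$ and $\varphi_T^C$ denote the solution set and the gap function obtained by replacing $K$ with $C$.

**Theorem 4.2** *Let $K$ be boundedly weakly compact, let $T$ be radially continuous, and let all the sets $T_j(x)$ be norm compact. For $\kappa>1$ and $\alpha>0$, the following statements are equivalent:*

(i) *For every nonempty closed convex set $C\subseteq K$, one has $S(C)\ne\emptyset$ and $\alpha\,d(x,S(C))^\kappa\le\varphi_T^C(x)$ for all $x\in C$.*

(ii) *The same holds for every closed segment $C\subseteq K$.*

(iii) *$T$ is weakly quasimonotone of order $\kappa$ with modulus $\alpha$.*

*Proof* Lemma 2.2(i) and Theorem 4.1, applied on $C$, show that (iii) implies (i). Clearly, (i) implies (ii).

Assume (ii). Let $x,y\in K$, $w=x-y$ and $h(\tau)=L(y+\tau w;w)$, and suppose that $h(0)>0$. In particular, $w\ne0$.

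Let $\tau\in(0,1]$ be such that $h>0$ on $[0,\tau]$, and take $C=[y,y+\tau w]$. For $0<\sigma\le\tau$, we have $L(y+\sigma w;\sigma w)>0$, so $y+\sigma w\notin S(C)$. Thus $S(C)=\{y\}$. By Lemma 2.1, $\varphi_T^C(y+\tau w)=\tau h(\tau)$. Hence (ii) gives
$$h(\tau)\ge\alpha\tau^{\kappa-1}\|w\|^\kappa.\tag{14}$$
If $h$ had a zero in $[0,1]$, it would have a first zero $\tau_0>0$. Letting $\tau\uparrow\tau_0$ in (14) would then give $h(\tau_0)>0$, a contradiction. So $h>0$ on $[0,1]$, and (14) with $\tau=1$ proves (iii). □

Some assumption such as the Minty property is needed in Corollary 4.1, even if $S\ne\emptyset$.

**Example 4.1** Let $K=[-1,1]^2$ in the Euclidean plane. Put $\chi(x)=1$ if $x_2\ge0$ and $x\ne0$, and $\chi(x)=0$ otherwise. Define
$$T_1(x)=(x_1,\ x_2+\chi(x)),\qquad T_2(x)=(x_1-1,\ x_2+\chi(x)).$$
Both mappings are strongly monotone, since $(\chi(x)-\chi(y))(x_2-y_2)\ge0$. The origin is a solution because $T_1(0)=0$. For $x\ne0$, we have $L(x;x-y)>0$ with $y=x-(0,1)$ if $x_2\ge0$, and with $y=x+(0,1)$ if $x_2<0$. So $S=\{0\}$. At $x=(1,-\varepsilon)$, $0<\varepsilon<1$, we have $T_2(x)=(0,-\varepsilon)$. Hence $\varphi_T(x)\le2\varepsilon$, whereas $d(x,S)\ge1$.

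Finally, the restriction $\kappa<3$ in Theorem 3.1 and Corollary 4.1 cannot be relaxed. The mapping $B$ below is a discrete conservation law with a quadratic (Burgers) flux. Its linear part is a variant of the skew operator of Gossez [21].

**Theorem 4.3** *There exist a bounded closed convex set $K\subset c_0$ and bounded, norm continuous, single-valued mappings $T_1,T_2:K\to c_0^*$ with the following properties:*

(i) *For all $\kappa\ge3$, $x,y\in K$ and $j=1,2$,*
$$\langle T_j(x)-T_j(y),x-y\rangle\ge\tfrac23\|x-y\|^\kappa .$$

(ii) *$S=\{0\}$.*

(iii) *For each $z\in(0,1]$, there is $x_z\in K$ with $d(x_z,S)=z$ and $\varphi_T(x_z)\le16e^{-1/z}$.*

*In particular, no positive power of $\varphi_T$ has an error bound, even near $S$.*

*Proof* Index sequences by $k\ge0$, and let $D=\{u\in c_0:1\ge u_0\ge u_1\ge\cdots\ge0\}$. The function $\Phi(s)=s(4-s)$ is strictly increasing on $[0,2]$. For $u\in D$, the numbers $\Phi_k(u)=\Phi(u_k+u_{k+1})$ are therefore nonincreasing in $k$ and tend to zero. Define $B(u)\in\ell^1$ by
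$$B(u)_0=\Phi_0(u),\qquad B(u)_k=\Phi_k(u)-\Phi_{k-1}(u)\le0\quad(k\ge1).$$
Then $\|B(u)\|=2\Phi_0(u)\le16u_0$. Each coordinate of $B$ is continuous, and $\sum_{k>m}|B(u)_k|=\Phi_m(u)$ is continuous in $u$ and tends to zero as $m\to\infty$. Hence $B$ is norm continuous.

Identify $c_0$ with $\mathbb R\times c_0$ under the maximum norm. Let $\psi(z)=ze^{-1/z}$, with $\psi(0)=0$. This function is continuous and convex on $[0,1]$. Put
$$K=\{(z,u)\in[0,1]\times D:u_0\ge\psi(z)\},$$
$$T_1(z,u)=(z,B(u)),\qquad T_2(z,u)=(z-1,B(u)).$$
The set $K$ is closed and convex, with diameter at most $1$.

(i) For $u,v\in D$, let $w=u-v$ and $\sigma=u+v$. Summation by parts, followed by telescoping, gives
$$\begin{aligned}\langle B(u)-B(v),w\rangle&=\sum_{k\ge0}(4-\sigma_k-\sigma_{k+1})(w_k^2-w_{k+1}^2)\\&=(4-2\sigma_0)w_0^2+\sum_{k\ge0}(\sigma_k-\sigma_{k+1})(w_k^2+w_{k+1}^2).\end{aligned}$$
Here $\sigma_0\le2$ and $\sigma_k-\sigma_{k+1}\ge|w_k-w_{k+1}|$. Since $|a^3-b^3|\le\frac32|a-b|(a^2+b^2)$ and $w_k\to0$, we obtain
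$$\langle B(u)-B(v),w\rangle\ge\frac23\sum_{k\ge0}|w_k^3-w_{k+1}^3|\ge\frac23\|w\|^3 .$$
The real coordinate contributes the square of its increment. As $\operatorname{diam}K\le1$, (i) follows.

(ii) The origin is a solution because $T_1(0)=0$. Every other point $(z,u)\in K$ has $u_0>0$. Let $v^m$ have the entry $u_0$ in positions $0,\dots,m$ and zero elsewhere. Then $(z,v^m)\in K$ and, for $j=1,2$,
$$\lim_{m\to\infty}\langle T_j(z,u),(z,u)-(z,v^m)\rangle=\sum_{k\ge1}B(u)_k(u_k-u_0).$$
All terms of the sum are nonnegative. If $k$ is the first index with $u_k<u_0$, then $u_{k-1}>u_{k+1}$, so $B(u)_k<0$ and the $k$th term is positive. Hence $(z,u)\notin S$.

(iii) Take $u=(\psi(z),0,0,\dots)$ and $x_z=(z,u)$. Then $\|x_z\|=z$ and
$$(1-z)T_1(x_z)+zT_2(x_z)=(0,B(u))\in T_0(x_z).$$
By Lemma 2.1, $\varphi_T(x_z)\le\|B(u)\|\le16\psi(z)\le16e^{-1/z}$. □

**Remark 4.2** The data of Theorem 4.3 satisfy (A) and have the Minty property, so condition (B) cannot be omitted from Theorem 4.1 when $\kappa\ge3$. For $\kappa<3$, condition (B) is automatic when the components are pseudomonotone of order $\kappa$. We do not settle whether it can be omitted for $\kappa<3$ under the vector condition (A) and the Minty property alone.
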